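\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newcommand{\D}{\mathrm{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\diag}{diag}

\title{A short derivation of the master stability equations for phase oscillators with heterogeneous adaptation rules and a limit to their validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner and Yanchuk related the stability of synchrony in a network of $N$ phase oscillators with link-dependent adaptation to $N$ quadratic equations. These are built from two Laplacian matrices, the first of which is assumed diagonalizable. We give a short, self-contained proof that needs no preliminary reduction of the dimension. After removal of a trivial factor, the characteristic polynomial of the Jacobian equals the product of the quadratics up to first order in the adaptation rate. If the Laplacians commute, the equality is exact in a suitable eigenbasis. We also show that, without commutativity, the first-order statement is not a stability criterion: on a ring of three oscillators, the quadratics predict stability for every adaptation rate, whereas synchrony is always unstable. We determine the correct leading terms of the eigenvalues for slow adaptation, provided that zero is a simple eigenvalue of the linearization with frozen weights.

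\medskip\noindent
\textbf{Keywords:} adaptive networks, phase oscillators, synchronization, master stability approach, Schur complement
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a network of oscillators synchronizes depends both on the oscillators and on their connections. The master stability function of Pecora and Carroll~\cite{PEC98} separates these two influences by splitting the variational equation into small blocks, one for each eigenvalue of the coupling matrix.

In adaptive networks, such as neuronal networks with synaptic plasticity, the coupling weights are dynamical variables as well~\cite{AOK09,BER23}. For $N$ phase oscillators, the variational equation then has dimension $N+N^2$. A master stability approach for a common adaptation rule was developed in~\cite{BER21a,VOC21}. Berner and Yanchuk~\cite{BER21b} allowed each link its own rule. Their main result, \cite[Proposition~2]{BER21b}, gives $N$ quadratic equations that hold to first order in the adaptation rate $\epsilon$ if a Laplacian $L^h$ is diagonalizable, and exactly if $L^h$ also commutes with a second Laplacian $L^{\D h}$.

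Their proof, the only one known to us, has two stages. The first identifies $N^2-N$ stable directions and splits them off by a change of all $N+N^2$ coordinates, with details deferred to~\cite{BER21a,VOC21}. The second takes a Schur complement in the remaining $2N$-dimensional system and expands the determinant.

This work shows that the first stage can be omitted. A single block column operation on the original Jacobian produces an $N\times N$ matrix that has the quadratics on its diagonal in an eigenbasis of $L^h$. The reduced system of~\cite{BER21b} becomes a by-product. The tool is not new. Bronski et al.~\cite{BRO16} eliminated the weights by a Schur complement to count unstable directions in a Hebbian Kuramoto model with symmetric Jacobian. Closest to our argument, Berner et al.~\cite[Appendix~B]{BER20} used a Schur complement in the characteristic equation for a common adaptation rule. A related elimination by transfer functions underlies the sufficient stability conditions in~\cite{KAS24}. The observation that off-diagonal entries do not affect the determinant at first order is taken from~\cite{BER21b}.

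The meaning of ``first order'' needs care. We prove it in the sense in which it is derived in~\cite[Eq.~(13)]{BER21b}, namely as an identity for the characteristic polynomial modulo $\epsilon^2$, and under the same hypotheses. The wording of~\cite[Proposition~2]{BER21b} suggests more: that the roots of the quadratics decide stability for small $\epsilon$ even when the Laplacians do not commute. We do not prove this stronger reading, because it is false. The applications in~\cite{BER21b} concern commuting circulant matrices and are not affected.

Section~\ref{sec:model} describes the model, and section~\ref{sec:msf} contains the complete proof. Section~\ref{sec:noncomm}, which the proof does not use, gives the counterexample and a corrected criterion under a nondegeneracy assumption. Section~\ref{sec:conclusions} concludes.

\section{Model}\label{sec:model}

Following~\cite{BER21b}, we consider phases $\phi_i\in\mathbb{R}/2\pi\mathbb{Z}$ and weights $\kappa_{ij}\in\mathbb{R}$, $i,j=1,\dots,N$, governed by
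\begin{align}
\dot\phi_i&=\omega+\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\phi_i-\phi_j),\label{eq:phi}\\
\dot\kappa_{ij}&=-\epsilon\bigl(\kappa_{ij}+h_{ij}(\phi_i-\phi_j)\bigr).\label{eq:kappa}
\end{align}
Here $\epsilon>0$, the constants $a_{ij}\in[0,1]$ describe the connectivity, and the coupling function $g$ and the adaptation rules $h_{ij}$ are smooth and $2\pi$-periodic. Their derivatives are written $\D g$ and $\D h_{ij}$. No symmetry of the network is assumed.

Throughout, we suppose that there is an in-phase \emph{synchronous state}
\begin{equation}\label{eq:sync}
\phi_i=\Omega t,\qquad \kappa_{ij}=-h_{ij}(0).
\end{equation}
This is the case, with $\Omega=\omega-wg(0)$, whenever $w=\sum_j a_{ij}h_{ij}(0)$ does not depend on $i$. The phase differences and the weights obey a closed system, of which \eqref{eq:sync} is an equilibrium. We call the synchronous state \emph{stable} if this equilibrium is locally asymptotically stable, and \emph{unstable} if it is not Lyapunov stable.

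\section{Master stability approach}\label{sec:msf}

For $\bm\xi\in\mathbb{C}^N$ and $\bm\chi\in\mathbb{C}^{N^2}$, define the two Laplacians and two auxiliary matrices by
\begin{align*}
(L^h\bm\xi)_i&=\sum_j a_{ij}h_{ij}(0)(\xi_j-\xi_i),
&(B\bm\chi)_i&=\sum_j a_{ij}\chi_{ij},\\
(L^{\D h}\bm\xi)_i&=\sum_j a_{ij}\D h_{ij}(0)(\xi_j-\xi_i),
&(C\bm\xi)_{ij}&=\D h_{ij}(0)(\xi_i-\xi_j).
\end{align*}
These definitions give $BC=-L^{\D h}$. We abbreviate
\[
M=\D g(0)L^h,\qquad G=g(0)L^{\D h}=-g(0)BC.
\]
In the variables $\xi_i=\phi_i-\Omega t$ and $\chi_{ij}=\kappa_{ij}+h_{ij}(0)$, the Jacobian of \eqref{eq:phi}--\eqref{eq:kappa} at \eqref{eq:sync} is
\begin{equation}\label{eq:J}
J=\begin{pmatrix}M&g(0)B\\-\epsilon C&-\epsilon\I_{N^2}\end{pmatrix}.
\end{equation}
With $\one=(1,\dots,1)^T$, the common phase shift $(\bm\xi,\bm\chi)=(\one,0)$ lies in the kernel of $J$. Passing to phase differences factors out this direction and removes one zero from the spectrum. Let $\Lambda$ be the largest real part of the remaining eigenvalues. By the principle of linearized stability, the synchronous state is stable if $\Lambda<0$ and unstable if $\Lambda>0$.

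The result of Berner and Yanchuk can be stated in terms of
\begin{equation}\label{eq:P}
P(\lambda)=(\lambda+\epsilon)(\lambda\I_N-M)-\epsilon G,\qquad p(\lambda)=\det P(\lambda).
\end{equation}

\begin{prop}\label{prop:main}
For the synchronous state \eqref{eq:sync} and every $\epsilon>0$, the following holds.
\begin{itemize}
\item[(a)] $\det(\lambda\I-J)=(\lambda+\epsilon)^{N^2-N}p(\lambda)$. Thus the roots of $p$ determine the sign of $\Lambda$.
\item[(b)] Suppose that $Q^{-1}L^hQ=\diag(\mu_1,\dots,\mu_N)$ for an invertible complex matrix $Q$. Let $\nu_1,\dots,\nu_N$ be the diagonal entries of $Q^{-1}L^{\D h}Q$, and set
\begin{equation}\label{eq:q}
q_i(\lambda)=\lambda^2+\bigl(\epsilon-\D g(0)\mu_i\bigr)\lambda-\epsilon\bigl(\D g(0)\mu_i+g(0)\nu_i\bigr).
\end{equation}
Then there is a polynomial $r$ in two variables such that
\begin{equation}\label{eq:first}
p(\lambda)=\prod_{i=1}^N q_i(\lambda)+\epsilon^2\,r(\lambda,\epsilon).
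\end{equation}
\item[(c)] If, in addition, $L^h$ and $L^{\D h}$ commute, then $Q$ in (b) can be chosen so that $Q^{-1}L^{\D h}Q$ is triangular. For every such $Q$, the $\nu_i$ are the eigenvalues of $L^{\D h}$, and $p=\prod_i q_i$ exactly.
\end{itemize}
\end{prop}

\begin{proof}
(a) Since $g(0)BC=-G$, block multiplication gives
\begin{equation}\label{eq:key}
\underbrace{\begin{pmatrix}\lambda\I_N-M&-g(0)B\\ \epsilon C&(\lambda+\epsilon)\I_{N^2}\end{pmatrix}}_{\lambda\I-J}
\begin{pmatrix}(\lambda+\epsilon)\I_N&0\\-\epsilon C&\I_{N^2}\end{pmatrix}
=\begin{pmatrix}P(\lambda)&-g(0)B\\0&(\lambda+\epsilon)\I_{N^2}\end{pmatrix}.
\end{equation}
Take determinants and cancel the polynomial $(\lambda+\epsilon)^N$.

(b) By \eqref{eq:P} and \eqref{eq:q}, $Q^{-1}PQ=\diag(q_i)-\epsilon W$, where $W$ is $Q^{-1}GQ$ with its diagonal replaced by zeros. A determinant is linear in each column, so the coefficient of $s$ in the polynomial $\det(\diag(q_i)-sW)$ is $-\sum_i W_{ii}\prod_{j\ne i}q_j=0$. Its constant term is $\prod_i q_i$. Now put $s=\epsilon$.

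(c) By commutativity, $L^{\D h}$ maps each eigenspace of $L^h$ into itself. In each eigenspace choose a basis that makes this restriction upper triangular, and take these bases as the columns of $Q$. Whenever $Q^{-1}L^{\D h}Q$ is triangular, its diagonal entries $\nu_i$ are its eigenvalues, and $Q^{-1}PQ$ is triangular with diagonal entries $q_i$.
\end{proof}

The dimension reduction \cite[Proposition~1]{BER21b} follows from the same identity. Replacing $(B,C,\I_{N^2})$ by $(\I_N,-L^{\D h},\I_N)$ leaves $BC$ unchanged. Hence \eqref{eq:key} shows that $p$ is the characteristic polynomial of the $2N\times2N$ matrix
\[
\begin{pmatrix}\D g(0)L^h&g(0)\I_N\\ \epsilon L^{\D h}&-\epsilon\I_N\end{pmatrix}.
\]

In the commuting case, the proof in~\cite{BER21b} chooses $Q$ to diagonalize both Laplacians. Part~(c) covers every such $Q$, and it also applies when there is none. Some choice of $Q$ cannot be avoided. For example, let $N=3$, $\bm x=(1,-1,0)^T$, $\bm y=(1,1,-2)^T$, $a_{ij}=1$, and $h_{ij}(\phi)=-\cos\phi+x_iy_j\sin\phi$. Then $L^h=3\I_3-\one\one^T$ commutes with $L^{\D h}=\bm x\bm y^T$, which is nilpotent and not diagonalizable. The eigenbasis $\one,\bm x+\bm y,\bm x-\bm y$ of $L^h$ gives $(\nu_1,\nu_2,\nu_3)=(0,3,-3)$, although all eigenvalues of $L^{\D h}$ vanish.

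\section{Synchronization on networks with non-commuting Laplacians}\label{sec:noncomm}

We now ask what \eqref{eq:first} says about the roots of $p$. At $\epsilon=0$, both $p$ and $\prod_jq_j$ equal $\lambda^N\det(\lambda\I_N-M)$, and their derivatives in $\epsilon$ agree. If $\D g(0)\mu_i$ is a simple nonzero eigenvalue of $M$, the implicit function theorem therefore shows that the nearby roots of $p$ and $q_i$ differ by $\mathcal{O}(\epsilon^2)$. For $\lambda=\mathcal{O}(\epsilon)$, however, the product in \eqref{eq:first} is itself $\mathcal{O}(\epsilon^N)$, and the remainder need not be negligible.

\subsection{An unstable ring of three oscillators}\label{sec:ring}

Let $N=3$, with indices taken modulo $3$, and set
\begin{equation}\label{eq:ring}
a_{i,i+1}=1,\qquad g(\phi)=\cos\phi-\sin\phi,\qquad h_{i,i+1}(\phi)=-\cos\phi+d_i\sin\phi,
\end{equation}
where $(d_1,d_2,d_3)=(2,-2,0)$. All other $a_{ij}$ and $h_{ij}$ are zero. The synchronous state exists, with $w=-1$.

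\begin{prop}\label{prop:ring}
For the network \eqref{eq:ring}, the eigenvalues of $L^h$ are simple. For every $\epsilon>0$, all roots of $q_1q_2q_3$ except one simple zero have negative real part, but the synchronous state is unstable. Moreover, $p$ is not a product of three quadratics whose coefficients differ from those of $q_1,q_2,q_3$ by $o(\epsilon)$ as $\epsilon\to0$.
\end{prop}

\begin{proof}
We have $(L^h\bm\xi)_i=\xi_i-\xi_{i+1}$ and $L^{\D h}=-\diag(d_i)L^h$. With $\zeta=e^{2\pi\mathrm{i}/3}$, the eigenvalues of $L^h$ are $\mu_k=1-\zeta^k$. Up to the order and scaling of its columns, $Q$ is the Fourier matrix $(\zeta^{jk})$. Hence $\nu_k=-\mu_k(d_1+d_2+d_3)/3=0$ and
\[
q_k=(\lambda+\epsilon)(\lambda+\mu_k),\qquad \operatorname{Re}\mu_1=\operatorname{Re}\mu_2=\tfrac32,\quad\mu_3=0.
\]
On the other hand, with $u=\lambda+\epsilon$ we have $P=\lambda u\I_3+\diag(u+\epsilon d_i)L^h$, so that
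\begin{equation}\label{eq:ringp}
p=\prod_{i=1}^3(\lambda u+u+\epsilon d_i)-\prod_{i=1}^3(u+\epsilon d_i)
=\lambda u\,\bigl[u^2(\lambda^2+3\lambda+3)-4\epsilon^2\bigr].
\end{equation}
The bracket equals $-\epsilon^2$ at $\lambda=0$ and is positive for large real $\lambda$. Thus $p$ has a positive root, and $\Lambda>0$.

For $k=1,2$, a quadratic within $o(\epsilon)$ of $q_k$ has a root $-\epsilon+o(\epsilon)$, because $\mu_k\neq0$. A factorization as in the statement would give $p$ two such roots, counted with multiplicity. At such points the bracket in \eqref{eq:ringp} equals $-4\epsilon^2+o(\epsilon^2)$, so $p$ has only one.
\end{proof}

\subsection{Approximation of the eigenvalues for slow adaptation}\label{sec:slow}

The correct leading terms follow from the classical separation into fast and slow eigenvalues; see~\cite[Chapter~2]{KOK86}. We include the short argument. Since $M\one=G\one=0$, the matrices $M$ and $G$ induce linear maps $\bar M$ and $\bar G$ on $\mathbb{C}^N/\mathbb{C}\one$.

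\begin{prop}\label{prop:slow}
Assume that zero is an algebraically simple eigenvalue of $M$, so that $\bar M$ is invertible. Let $m_i$ and $\rho_i$, $i=1,\dots,N-1$, be the eigenvalues of $\bar M$ and $\bar M^{-1}\bar G$, respectively. As $\epsilon\to0$, the $2N$ roots of $p$ are
\[
0,\qquad-\epsilon,\qquad m_i+o(1),\qquad-\epsilon(1+\rho_i)+o(\epsilon).
\]
Consequently, for all sufficiently small $\epsilon>0$, the synchronous state is stable if $\operatorname{Re}m_i<0$ and $\operatorname{Re}\rho_i>-1$ for all $i$, and unstable if $\operatorname{Re}m_i>0$ or $\operatorname{Re}\rho_i<-1$ for some $i$.
\end{prop}

\begin{proof}
From $P\one=\lambda(\lambda+\epsilon)\one$ we obtain $p=\lambda(\lambda+\epsilon)\bar p$, where
$\bar p(\lambda)=\det\bigl((\lambda+\epsilon)(\lambda\I-\bar M)-\epsilon\bar G\bigr)$ has degree $2N-2$. As $\epsilon\to0$, locally uniformly in $\lambda$ and $z$,
\begin{align*}
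\bar p(\lambda)&\longrightarrow\lambda^{N-1}\prod_i(\lambda-m_i),\\
\epsilon^{1-N}\bar p(\epsilon z)=\det\bigl((z+1)(\epsilon z\I-\bar M)-\bar G\bigr)&\longrightarrow\det(-\bar M)\prod_i(z+1+\rho_i).
\end{align*}
By Hurwitz's theorem, each zero of these limits is approached by as many zeros as its multiplicity. This gives $N-1$ roots $m_i+o(1)$ and $N-1$ roots $-\epsilon(1+\rho_i)+o(\epsilon)$ of $\bar p$. Since all $m_i\ne0$, the two groups are disjoint for small $\epsilon$, and they exhaust the roots of $\bar p$. The last assertion follows from Proposition~\ref{prop:main}(a).
\end{proof}

If $L^h$ is also diagonalizable, we can compare this with \eqref{eq:q}. For $m_i=\D g(0)\mu_i\neq0$, the small root of $q_i$ is $-\epsilon\bigl(1+g(0)\nu_i/m_i\bigr)+o(\epsilon)$. The numbers $g(0)\nu_i/m_i$ are the diagonal entries of $\bar M^{-1}\bar G$ in the basis induced by $Q$, whereas the true roots involve its eigenvalues. Replacing $g(0)\nu_i$ by $m_i\rho_i$, in any pairing, therefore gives quadratics of the same form whose roots have the leading terms listed in Proposition~\ref{prop:slow}. For the ring \eqref{eq:ring}, both diagonal entries vanish, while \eqref{eq:ringp} gives $\rho_{1,2}=\pm2/\sqrt3$.

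\section{Conclusions}\label{sec:conclusions}

The identity \eqref{eq:key} leads directly from the full Jacobian to the $N\times N$ matrix $P(\lambda)$. For diagonalizable $L^h$, the quadratics of Berner and Yanchuk are the diagonal entries of this matrix in an eigenbasis. Their product equals $\det P$ modulo $\epsilon^2$, and equals it exactly for commuting Laplacians in a suitable eigenbasis.

Without commutativity, the quadratics can predict stability wrongly, however slow the adaptation is. If zero is an algebraically simple eigenvalue of $\D g(0)L^h$, the nontrivial slow eigenvalues are governed to leading order by the spectrum of $\bar M^{-1}\bar G$. Together with the spectrum of $\bar M$, it decides stability for small $\epsilon$, apart from the boundary cases left open in Proposition~\ref{prop:slow}.

\end{document}
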